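\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\V}{\mathcal V}
\newcommand{\I}{\mathrm I}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\Stat}{\mathfrak S}
\newcommand{\ind}{\mathbf 1}

\title{\textsc{Minimax Rustichini Regret:\\ Finite Games with Inverse Ackermann Rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

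\begin{document}
\maketitle

\begin{abstract}
\citet{Lat22} showed that an information ratio determines the exponent of the minimax Rustichini regret of a finite partial monitoring game, and that stationary adversaries attain this exponent. We show that neither statement can be sharpened to constant factors. For every $d \geq 1$ there is a finite game in which the minimax expected regret against stationary adversaries is at most $3$, while against oblivious adversaries it has the order of the $d$th function in the inverse Ackermann hierarchy $\log\log n,\ \log^* n,\ \log^{**} n, \ldots$ For $d \geq 2$, no formula built from arithmetic, exponentials, logarithms and optimisation over a fixed number of variables has this order. For $d = 1$, the separation between the two adversaries has the largest order possible in a finite game, and the information ratio based on mutual information gives the wrong exponent.
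\end{abstract}

\section{Introduction}

With the standard notion of regret, a finite partial monitoring game has one of four minimax rates, and these are known up to constant factors. Less is known for the regret of \citet{Rus99}, whose benchmark accounts for what the signals can reveal. \citet{Lat22} proved that the minimax Rustichini regret of a finite game satisfies
\begin{align}
\limsup_{n\to\infty} \frac{\log \Reg_n^\star}{\log n} = 1 - \frac{1}{\lambda_\star}\,, \label{eq:lat}
\end{align}
where $\lambda_\star$ is defined by a one-round optimisation problem, the information ratio. His lower bound uses only stationary adversaries. The theorem leaves subpolynomial factors open. One might hope to determine them with a finer one-round quantity, or at least by solving the stationary problem.

We show that both approaches fail. For every $d \geq 1$ we construct a finite game with bounded regret against stationary adversaries and
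\begin{align*}
\Reg_n^\star = \Theta(f_d(n))\,, \qquad f_1(n) \asymp \log\log n\,, \quad f_2(n) \asymp \log^* n\,, \quad f_3(n) \asymp \log^{**} n\,, \quad \ldots
\end{align*}
Here a star counts how often a function must be iterated to bring $n$ down to a constant. All of these games have exponent zero. They have three consequences.
\begin{enumerate}
\item[(a)] No expression in $n$ that uses arithmetic, $\exp$, $\log$ and optimisation over a fixed number of real variables is within a constant factor of the regret of the second game. This excludes the information ratio and its usual variants all at once.
\item[(b)] Restricting to stationary adversaries can lose a factor of $\log\log n$. A short complementary argument shows that no finite game loses more.
\item[(c)] Equation~\eqref{eq:lat} becomes false for Rustichini's regret if information is measured by mutual information in place of the logarithmic barrier. This answers a question of \citet{Lat22}.
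\end{enumerate}

\paragraph{Setting}
A finite game has actions $[k] = \{1,\ldots,k\}$, a finite outcome set $\cZ$, a loss $\cL : [k] \times \cZ \to [0,1]$ and a deterministic signal function $\cS$ on $[k] \times \cZ$. Let $\cK$ be the set of distributions on $\cZ$ and $\Delta_k$ the set of distributions on $[k]$. We extend $\cL$ bilinearly and write $\cS(a,x)$ for the law of $\cS(a,z)$ when $z \sim x$. Define
\begin{align*}
\V(\pi,x) = \max\{\cL(\pi,y) : y \in \cK,\ \cS(a,y) = \cS(a,x) \text{ for all } a\}\,, \qquad \V_\star(x) = \min_{\pi \in \Delta_k} \V(\pi,x)\,,
\end{align*}
and $\Delta(\pi,x) = \V(\pi,x) - \V_\star(x)$. An oblivious adversary fixes $x_1,\ldots,x_n \in \cK$, and the outcomes $z_t \sim x_t$ are independent. In round $t$ the learner computes $\pi_t \in \Delta_k$ from its past actions and signals, samples $a_t \sim \pi_t$ and sees $\cS(a_t,z_t)$. With $\bar x = \frac1n \sum_t x_t$, the regret and the realised regret are
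\begin{align*}
\Reg_n = \E\left[\sum_{t=1}^n \V(\pi_t,x_t)\right] - n\V_\star(\bar x)\,, \qquad
\underline\Reg_n = \E\left[\sum_{t=1}^n \cL(a_t,z_t)\right] - n\V_\star(\bar x)\,.
\end{align*}
The first is the quantity analysed in the proofs of \citet{Lat22}. The second charges the learner its actual losses, as in \citet{Rus99}, and is never larger. Their minimax values are $\Reg_n^\star$ and $\underline\Reg_n^\star$. We write $\Stat_n$ for the minimax value of $\Reg_n$ against stationary adversaries, meaning those with $x_1 = \cdots = x_n$.

The function $\V$ is convex in $\pi$ and concave in $x$, and $\V_\star = \min_{\alpha \in [m]} \V^\alpha$ for finitely many linear functions $\V^\alpha$ \citep{Lat22}. We call $m$ the number of pieces of the game.

\paragraph{Related work}
The classification of finite games with the standard regret is due to \citet{BFPRS14}, and \citet{LS19} removed the remaining logarithms. In that setting no rate lies strictly between $0$ and $\sqrt n$ \citep{ABPS13}. For Rustichini's regret, \citet{LMS08} gave explicit rates and \citet{KP17} proved an $O(n^{2/3})$ bound. The closest work is that of \citet{Lat22}, who also found a game with exponent $4/7$. From his example we borrow the device of creating kinks in $\V$ by revealing only the marginals of the outcome.

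The information ratio originates with \citet{RV14} and was extended to general potentials by \citet{LS19} and \citet{LG21}. Our upper bounds use this framework. The decision-estimation coefficient is a related one-round quantity \citep{FKQR21}. \citet{FRSS22} and \citet{CR25} use it to bound the regret against changing environments, with lower bounds from stationary ones, but their bounds do not match up to constants. \citet{FFGR23} show that stochastic problems with hidden rewards can have similar coefficients and different minimax risks. Our obstruction concerns a single finite game and does not depend on the choice of coefficient.

The inverse Ackermann hierarchy, and the recursion that passes from one of its levels to the next, are familiar from data structures \citep{Tar75,AS87}.

\paragraph{Notation}
We write $t_+ = \max(t,0)$, and $F^{(j)}$ is the $j$-fold iterate of $F$. On the non-negative integers, let $A_0(t) = t^2$ and, for $d \geq 1$,
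\begin{align*}
A_d(j) = A_{d-1}^{(j)}(2)\,, \qquad f_d(n) = \min\{j \geq 1 : A_d(j) \geq n\}\,.
\end{align*}
Thus $A_1(j) = 2^{2^j}$ and $f_1(n) = \lceil \log_2\log_2 n\rceil$ for $n \geq 4$, while $A_2(j)$ is a tower of $2j+1$ twos. By induction, every $A_d$ is increasing and
\begin{align}
A_d(t) \geq t^2\,, \qquad A_d(j+1) \geq A_d(j)^2 \qquad (d \geq 1)\,. \label{eq:ack}
\end{align}

\section{The games and the main theorem}

\paragraph{One level}
The games are assembled from copies of the set $\cW = \{(0,0,0,0)\} \cup \{-1,1\}^4$. We call the first two coordinates of $w \in \cW$ its \emph{probe} coordinates and the last two its \emph{monitor} coordinates. Given a law $x$ on $\cW$, let $P(x)$ be the law of a uniformly chosen probe coordinate and $Q(x)$ the law of a uniformly chosen monitor coordinate. Write $P^\pm$ and $Q^\pm$ for the masses they put on $\pm1$, and let
\begin{align*}
r = P^+ + P^- = Q^+ + Q^-\,, \qquad u = Q^+ - Q^-\,.
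\end{align*}
For $s \in \{-1,1\}$ define
\begin{align*}
B &= \{w : w_1 = w_2 = 1\}\,, & \beta(x) &= (P^+ - P^-)_+\,, \\
E^s &= \{(-1,-1,-s,-s)\}\,, & \gamma^s(x) &= (-su - 2P^+)_+\,.
\end{align*}
The three events are disjoint. The next lemma is a Fr\'echet-type bound, proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:tight}
Every law $x$ on $\cW$ has $x(B) \geq \beta(x)$ and $x(E^s) \geq \gamma^s(x)$ for $s = \pm1$. Call $x$ \emph{tight} if all three are equalities. For every $x$ there is a tight law with the same four marginals.
\end{lemma}

\paragraph{The game $\cG_d$}
The outcome set is $\cZ = \cW^d$. Its factors are called levels, and a subscript $l$ on any object above refers to level $l$. A \emph{decision} of level $i \in \{0,\ldots,d\}$ is a tuple $b = (i,s_{i+1},\ldots,s_d)$ with $s_l \in \{-1,1\}$. Its penalty event and its cost are
\begin{align*}
G_b = B_i \cap E_{i+1}^{s_{i+1}} \cap \cdots \cap E_d^{s_d}\,, \qquad
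\Gamma(b,x) = \min\left(\beta_i(x), \gamma_{i+1}^{s_{i+1}}(x), \ldots, \gamma_d^{s_d}(x)\right)\,,
\end{align*}
where $B_i$ and $\beta_i$ are omitted when $i = 0$. An action $a$ consists of a decision $b$ and one coordinate, whose value is the signal. If $b$ has level $i$, then this must be a probe coordinate of level $i$ (when $i \geq 1$) or a monitor coordinate of a level $l > i$. The loss is
\begin{align*}
\cL(a,z) = \ind_{G_b}(z) - \sum_{l=1}^d \left(\ind_{B_l}(z) + \ind_{E_l^{1}}(z) + \ind_{E_l^{-1}}(z)\right) \in [-d,0]\,.
\end{align*}
Replacing $\cL$ by $1 + \cL/d$ puts the losses in $[0,1]$ and divides all regrets by $d$, so we work with $\cL$ as written. The game $\cG_1$ has six actions, seventeen outcomes and three signals.

\begin{lemma}\label{lem:value}
Let $\phi_l = \beta_l + \gamma_l^{1} + \gamma_l^{-1}$. In $\cG_d$ we have $\V_\star = -\sum_l \phi_l$. If all actions in the support of $\pi$ use decision $b$, then $\Delta(\pi,x) \leq \Gamma(b,x)$.
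\end{lemma}

\begin{proof}
Two laws give the same signal distributions exactly when their $4d$ marginals agree. Taking a product of tight laws shows that $\V(\pi,x) \geq -\sum_l \phi_l(x)$ for every $\pi$. In the other direction, bound $\ind_{G_b}$ by the indicator of any one event in its definition. This cancels one term of the sum in $\cL$. Applying Lemma~\ref{lem:tight} to the other terms gives $\V(\pi,x) \leq \Gamma(b,x) - \sum_l \phi_l(x)$. Finally, a decision of level $0$ with $s_d u_d \geq 0$ has cost zero.
\end{proof}

\begin{theorem}[\textsc{main theorem}]\label{thm:main}
For every $d \geq 1$, the game $\cG_d$ has $\Stat_n \leq 3$ for all $n$. There are constants $c_d, C_d > 0$ such that, for all sufficiently large $n$,
\begin{align*}
c_d f_d(n) \leq \underline\Reg_n^\star \leq \Reg_n^\star \leq C_d f_d(n)\,.
\end{align*}
\end{theorem}

The intuition is as follows. In $\cG_1$ the learner either probes or guesses the sign of $u$. Guessing is a problem with two experts and costs about $\sqrt T$ over $T$ rounds. Probing is free unless the adversary favours $B$, in which case it costs a constant per round. Because $\V_\star$ is concave, $M$ rounds spent in $B$ give the learner a credit of order $M$ against later wrong guesses. This credit pays for $M^2$ rounds of guessing, after which the learner must probe again. The number of probes is therefore about $\log\log n$. In $\cG_d$, a wrong guess at the top level only exposes the learner to $\cG_{d-1}$. A credit of $M$ then lasts for about $A_{d-1}(M)$ rounds, which leads to $f_d(n)$ probes.

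\section{Upper bounds}

\begin{proof}[Proof (\textsc{theorem~\ref{thm:main}, stationary adversaries})]
Only level $d$ is observed, so we drop its subscript. The learner plays decision $(d)$ with a random probe coordinate until the time $\tau$ at which the sum of its signals first equals $1$. Afterwards it plays decisions of level $0$ with a random monitor coordinate. It takes $s_d$ to be the sign of the sum of the monitor signals so far, with ties and the other signs chosen arbitrarily.

By Wald's identity, $(P^+ - P^-)\E[\min(\tau,n)] \leq 1$. So the first stage contributes at most $1$, by Lemma~\ref{lem:value}. The second stage contributes nothing unless $|u| > 2P^+$. In that case $P^+ < r/2 < P^-$, and the gambler's ruin formula gives $\bbP(\tau \leq n) \leq P^+/P^- \leq |u|/r$. By Chernoff's bound, the sign is wrong after $t \geq 0$ monitor signals with probability at most
\begin{align*}
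\left(1 - \big(\sqrt{Q^+} - \sqrt{Q^-}\big)^2\right)^t \leq \left(1 - \frac{u^2}{2r}\right)^t\,.
\end{align*}
A wrong sign costs at most $|u|$ and a correct sign costs nothing. Hence the second stage contributes at most $(|u|/r)(2r/u^2)|u| = 2$.
\end{proof}

\paragraph{Potentials}
A \emph{prior} is a pair $(q,y)$ with $q \in \Delta_m$ and $y \in \cK^m$. Its mean is $\bar y = \sum_\alpha q_\alpha y_\alpha$. A \emph{channel} is a linear map $T$ from $\cK$ to distributions on signals, such as $P_l$, $Q_l$ or $\cS(a,\cdot)$. Write $T_\alpha = T(y_\alpha)$ and $\bar T = T(\bar y)$, and use the same convention for other linear functions. The information gain with respect to $\Phi : \Delta_m \to \R$ is
\begin{align*}
\I_\Phi(T) = \Phi(q) - \sum_{\sigma : \bar T(\sigma) > 0} \bar T(\sigma) \Phi(q^\sigma)\,, \qquad q^\sigma_\alpha = \frac{q_\alpha T_\alpha(\sigma)}{\bar T(\sigma)}\,.
\end{align*}
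It is linear in $\Phi$, and non-negative when $\Phi$ is concave. Let $\I_\Phi(\pi) = \sum_a \pi(a) \I_\Phi(\cS(a,\cdot))$. For example, $H(q) = 2\sum_\alpha \sqrt{q_\alpha}$ has
\begin{align*}
\I_H(T) = \sum_\alpha \sqrt{q_\alpha}\, h_\alpha(T)\,, \qquad h_\alpha(T) = \sum_\sigma \left(\sqrt{T_\alpha(\sigma)} - \sqrt{\bar T(\sigma)}\right)^2\,.
\end{align*}
The following reduction adapts the Bayesian argument of \citet{LS19}. Its proof is in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:bayes}
Consider a finite game with $m$ pieces, and let $\Phi : \Delta_m \to [0,D]$ and $\epsilon \geq 0$. Suppose that for every prior there is a $\pi$ with $\sum_\alpha q_\alpha \Delta(\pi,y_\alpha) \leq \epsilon + \I_\Phi(\pi)$. Then $\Reg_n^\star \leq n\epsilon + D$.
\end{lemma}

We build the potential one level at a time. An \emph{$l$-decision} is a tuple $b = (i,s_{i+1},\ldots,s_l)$ with $0 \leq i \leq l$. Its cost $\Gamma(b,x)$ is defined as in $\cG_l$. Its channels are $\cT(b) = \{P_i,Q_{i+1},\ldots,Q_l\}$, with $P_i$ omitted if $i = 0$.

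\begin{lemma}\label{lem:pot}
For all $l \in [d]$ and $m \geq 1$ there is a constant $C_{l,m}$ with the following property. For every $N \geq 2$ there is a concave $\Phi : \Delta_m \to [0, C_{l,m} f_l(N)]$ such that every prior admits an $l$-decision $b$ with
\begin{align}
\sum_{\alpha : q_\alpha \geq 1/N} q_\alpha \Gamma(b,y_\alpha) \leq \sum_{T \in \cT(b)} \I_\Phi(T)\,. \label{eq:pot}
\end{align}
\end{lemma}

\begin{proof}
We use induction on $l$, for all $m$ simultaneously. The symbols $P$, $Q$, $r$, $u$, $\beta$ and $\gamma$ refer to level $l$.

\paragraph{Step 1: The potential}
If $l = 1$, let $N_j = 2^{(3/2)^j}$ and $J = 2f_1(N)$. If $l \geq 2$, let $N_j = A_l(j)$ and $J = f_l(N)$. In both cases $N_0 = 2$ and $N_J \geq N$.

For $l \geq 2$ and nonempty $\cA \subset [m]$, let $\Phi_{j\cA}$ be the potential given by the induction hypothesis for level $l-1$ and index set $\cA$, with $N_j^2$ in place of $N$. Let
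\begin{align*}
\Psi_{j\cA}(q) = q(\cA)\, \Phi_{j\cA}(q(\cdot \mid \cA))\,,
\end{align*}
which is zero when $q(\cA) = 0$. This is the perspective of a concave function and so is concave. With $C' = \max_{m' \leq m} C_{l-1,m'}$, define
\begin{align*}
\Phi(q) = 112\, m H(q) + 2\sum_{j=0}^J \sum_{\alpha=1}^m \min(1, N_j q_\alpha) + \sum_{j=0}^J \sum_{\cA} \min\big(2mC', \Psi_{j\cA}(q)\big)\,,
\end{align*}
where the last sum is absent for $l = 1$. Each term is concave, non-negative and bounded independently of $N$, so $\Phi$ has the required range. Each term also has non-negative information gain, so we may discard terms when proving \eqref{eq:pot}.

\paragraph{Step 2: When to probe}
In two cases we take $b = (l)$, which has cost $\beta$ and channel $P$.

First suppose that $4\bar P^+ \leq \bar P^-$. Two applications of $t \leq 2t' + 2(\sqrt t - \sqrt{t'})^2$ give
\begin{align*}
P^+_\alpha \leq \frac{\bar P^-}{2} + 2\left(\sqrt{P_\alpha^+} - \sqrt{\bar P^+}\right)^2 \leq P^-_\alpha + 2h_\alpha(P)\,.
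\end{align*}
Hence $\sum_\alpha q_\alpha \beta(y_\alpha) \leq 2\I_H(P)$, and \eqref{eq:pot} holds. From now on we may assume that $\bar P^+ > \bar r/5$.

Next suppose that some $\alpha$ and $j$ have $N_j q_\alpha \geq 1$ and $N_j q_\alpha P_\alpha^+ \leq \bar P^+/2$. The function $\min(1,N_j q_\alpha)$ takes its maximum value $1$ at the prior and is at most $1/2$ after the signal $+1$. Its information gain is therefore at least $\bar P^+/2$. Since $\sum_{\alpha'} q_{\alpha'} \beta(y_{\alpha'}) \leq \bar P^+$, again \eqref{eq:pot} holds.

In the remaining case,
\begin{align}
P_\alpha^+ > \frac{\bar r}{10 N_j q_\alpha} \qquad \text{whenever } N_j q_\alpha \geq 1\,. \label{eq:remain}
\end{align}

\paragraph{Step 3: Information from the monitor}
Choose a sign $s$ with $s\bar u \geq 0$, and let
\begin{align*}
\cA = \{\alpha : q_\alpha \geq 1/N,\ \gamma^s(y_\alpha) > 0\}\,.
\end{align*}
We will use a decision of level less than $l$ with $s_l = s$. It has $Q$ among its channels, and only $\cA$ contributes to the left side of \eqref{eq:pot}. So assume that $\cA$ is nonempty.

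For $\alpha \in \cA$, let $g_\alpha = |u_\alpha - \bar u|$ and $h_\alpha = h_\alpha(Q)$. Then $g_\alpha \geq -su_\alpha$, which implies $g_\alpha \geq \gamma^s(y_\alpha)$ and $g_\alpha > 2P_\alpha^+$. Writing $Q^\pm_\alpha - \bar Q^\pm$ as a difference of squares and applying Cauchy--Schwarz gives, for every $K > 0$,
\begin{align}
g_\alpha \leq 2\sqrt{\bar r h_\alpha} + h_\alpha \leq \bar r/K + (K+1)h_\alpha\,. \label{eq:hell}
\end{align}
Suppose that $N_j q_\alpha \geq 1$ and take $K = 10N_j q_\alpha$. By \eqref{eq:remain} we have $\bar r/K < g_\alpha/2$. Therefore
\begin{align}
g_\alpha \leq 22 N_j q_\alpha h_\alpha \qquad \text{and} \qquad \bar r \leq 110 N_j^2 q_\alpha^2 h_\alpha\,. \label{eq:two}
\end{align}
This settles the case $l = 1$. Indeed, the smallest $j$ with $N_j q_\alpha \geq 1$ satisfies $N_j \leq 2q_\alpha^{-3/2}$. So $q_\alpha g_\alpha \leq 44\sqrt{q_\alpha}\,h_\alpha$, and $b = (0,s)$ satisfies \eqref{eq:pot}.

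\paragraph{Step 4: The recursion}
Let $l \geq 2$. Let $\kappa$ maximise $q_\alpha$ over $\cA$, and let $j$ be the smallest index with $N_j q_\kappa \geq 1$. Apply the induction hypothesis for $\Phi_{j\cA}$ to the prior conditioned on $\cA$. This gives an $(l-1)$-decision $b'$. Let $b = (b',s)$, so that $\Gamma(b,\cdot) = \min(\Gamma(b',\cdot),\gamma^s)$ and $\cT(b) = \cT(b') \cup \{Q\}$.

Call $\alpha \in \cA$ light if $q_\alpha/q(\cA) < N_j^{-2}$, and heavy otherwise. Applying \eqref{eq:two} to $\kappa$ gives $\bar r \leq 110 N_j^2 \I_H(Q)$. By \eqref{eq:hell} with $K = 1$, each light index has
\begin{align*}
q_\alpha \Gamma(b,y_\alpha) \leq q_\alpha \bar r + 2q_\alpha h_\alpha \leq 112\, \I_H(Q)\,.
\end{align*}
The first term of $\Phi$ pays for all of these.

Conditioning on $\cA$ commutes with the Bayesian update. So $\I_{\Psi_{j\cA}}(T)$ is $q(\cA)$ times the information gain of $\Phi_{j\cA}$ under the conditioned prior, and the induction hypothesis gives
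\begin{align*}
\sum_{\alpha \text{ heavy}} q_\alpha \Gamma(b',y_\alpha) \leq \sum_{T \in \cT(b')} \I_{\Psi_{j\cA}}(T)\,.
\end{align*}
It remains to check that truncating $\Psi_{j\cA}$ loses nothing. If $j = 0$, then $f_{l-1}(N_j^2) = 1$. If $j \geq 1$, then $N_j^2 = A_{l-1}(N_{j-1})^2 \leq A_{l-1}(N_{j-1}+1)$ by \eqref{eq:ack}, and $N_{j-1} < 1/q_\kappa$. In both cases $f_{l-1}(N_j^2) \leq 2/q_\kappa$, so
\begin{align*}
\Psi_{j\cA}(q) \leq m q_\kappa C' f_{l-1}(N_j^2) \leq 2mC'\,.
\end{align*}
Thus $\min(2mC',\Psi_{j\cA})$ equals $\Psi_{j\cA}$ at the prior and is no larger at any posterior. Its information gain is at least that of $\Psi_{j\cA}$, which proves \eqref{eq:pot}.
\end{proof}

\begin{proof}[Proof (\textsc{theorem~\ref{thm:main}, upper bound})]
Let $m$ be the number of pieces of $\cG_d$, and apply Lemma~\ref{lem:pot} with $l = d$ and $N = n$. Given a prior, let $\pi$ use the resulting decision $b$ with a uniformly chosen permitted coordinate. Each channel in $\cT(b)$ reports one of two coordinates and forgets which. By Jensen's inequality, forgetting cannot increase the information gain. Since $|\cT(b)| \leq d$, we have $\sum_{T \in \cT(b)} \I_\Phi(T) \leq d\,\I_\Phi(\pi)$. By Lemma~\ref{lem:value} and $\Gamma \leq 1$,
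\begin{align*}
\sum_\alpha q_\alpha \Delta(\pi,y_\alpha) \leq m/n + \I_{d\Phi}(\pi)\,.
\end{align*}
Lemma~\ref{lem:bayes} now gives $\Reg_n^\star \leq m + d\,C_{d,m} f_d(n)$.
\end{proof}

\section{Lower bounds}

We construct one null environment, in which probing at the top level is costly, together with a nested family of alternatives. The proof shows by induction that a learner who does well in the alternatives is likely to probe, at level $l$ or higher, in every interval of level $l$ or earlier in an enclosing interval.

\begin{proof}[Proof (\textsc{theorem~\ref{thm:main}, lower bound})]
Let $c \geq 2d$ be an integer, depending only on $d$, for which
\begin{align*}
\eta := 2^d e^d \sqrt{2^{d+4} d/c} \leq 2^{-d-1}\,.
\end{align*}
Let $J = \lfloor (f_d(n) - 1)/3 \rfloor$, and assume that $n$ is large enough that $J \geq 2c+2$. We show that $\underline\Reg_n^\star \geq J/2$.

\paragraph{Step 1: A forest of intervals}
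We build an ordered forest in depth-first order. It has $J$ roots, which have level $d$ and count as siblings. Children of a node of level $l$ have level $l-1$, and the leaves have level $1$. Each node $v$ receives an integer $K_v$ as follows. Let
\begin{align*}
D_v = J + \sum_{v'} K_{v'}^2\,, \qquad n_v = cD_v\,,
\end{align*}
where the sum is over the elder siblings of $v$ and of its ancestors. If $v$ is a leaf, set $K_v = n_v$. Otherwise give $v$ exactly $n_v$ children, and let $K_v$ be the sum of $K_{v'}^2$ over these children.

Roots have rate $r_v = 1$, and the children of $v$ have rate $r_v/K_v$. Node $v$ receives an interval $I_v$ of $K_v^2/r_v$ rounds. The lengths for the children of $v$ sum to $|I_v|$, so we let their intervals partition $I_v$ in order. The root intervals are placed consecutively from round $1$.

We check that they fit in $n$ rounds. For a node of level $l$ with $D_v = D$, the number $D_v + K_v^2$ is a function $F_l(D) \geq D$, and
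\begin{align*}
F_1(D) = D + c^2D^2\,, \qquad F_{l+1}(D) = D + \big(F_l^{(cD)}(D) - D\big)^2 \leq F_l^{(cD)}(D)^2\,.
\end{align*}
We claim that $F_l(D) \leq A_{l-1}^{(2)}(D)$ for $D \geq 2c+2$. For $l = 1$ this says that $D + c^2D^2 \leq D^4$. If the claim holds for $l$, then
\begin{align}
F_l^{(j)}(D) \leq A_{l-1}^{(2j)}(A_l(D)) = A_l(2j + D)\,. \label{eq:iter}
\end{align}
By \eqref{eq:ack}, it follows that $F_{l+1}(D) \leq A_l((2c+1)D + 1) \leq A_l(D^2) \leq A_l^{(2)}(D)$. This proves the claim. By \eqref{eq:iter}, the root intervals have total length at most $F_d^{(J)}(J) \leq A_d(3J) < n$.

\paragraph{Step 2: The environments}
Let $\xi$ denote a uniform random sign. In the null environment, in each round of $I_v$, the component of the outcome at the level of $v$ is $(1,1,\xi,-\xi)$ with probability $r_v$ and zero otherwise. The levels are independent, and the outcome is zero after the last root interval. Write $\bbP$ for the law of the interaction.

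There is one alternative for each node $v$, of level $l$ say, and each $s = (s_l,\ldots,s_d)$. Let $v = v_l, v_{l+1},\ldots,v_d$ be the path to the root. For $i \geq l$, let $W_i$ be the set of rounds from the start of $I_{v_i}$ to the end of $I_v$. During $W_i$, the component at level $i$ is
\begin{align*}
\begin{cases}
(-1,-1,-s_i,-s_i) & \text{with probability } r_{v_i}/K_{v_i}\,, \\
(-1,-1,\xi,-\xi) & \text{with probability } r_{v_i}(1 - 1/K_{v_i})\,, \\
(0,0,0,0) & \text{otherwise}\,.
\end{cases}
\end{align*}
All other components have their null laws until the end of $I_v$, and after that the outcome is zero. During $I_v$, each event in the definition of $G_{(l-1,s)}$ has probability at least $r_v/K_v$, with equality for $E_l^{s_l}$. In these rounds we couple the levels so that the events are nested. Then $G_{(l-1,s)}$ has probability $r_v/K_v$. In other rounds the levels are independent. Write $\bbP_{v,s}$ and $\E_{v,s}$ for the resulting law and expectation.

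Every level has a tight law in every round. So if $b_t$ is the decision in round $t$, Lemma~\ref{lem:value} gives
\begin{align}
\underline\Reg_n = \E\left[\sum_{t=1}^n \ind_{G_{b_t}}(z_t)\right] - \sum_{i=1}^d \left(\sum_{t=1}^n \phi_i(x_t) - n\phi_i(\bar x)\right)\,. \label{eq:decomp}
\end{align}
The term in parentheses vanishes in the null environment, and for $i < l$ in the alternative. For $i \geq l$, let $\mu$ be the sum of the rates of level $i$ over the rounds before $W_i$, and let $\nu = |W_i|\, r_{v_i}/K_{v_i}$. Then $\sum_t \phi_i(x_t) = \mu + \nu$ and $n\phi_i(\bar x) \geq \nu - 2\mu$. So the term is at most $3\mu$.

Now $\mu$ is the sum of $K_{v'}^2$ over the nodes $v'$ of level $i$ that precede $v_i$. Each such node lies in the subtree of a node counted in $D_v$. Within a subtree, the sum of $K^2$ over any one level is at most the value of $K^2$ at its top node. Hence $\mu \leq D_v$.

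Fix a learner. We may assume that its realised regret is at most $J$ in every alternative, since otherwise we are done. Then
\begin{align}
\E_{v,s}\left[\sum_{t=1}^n \ind_{G_{b_t}}(z_t)\right] \leq J + 3dD_v \leq 4dD_v\,. \label{eq:budget}
\end{align}

\paragraph{Step 3: Scores and change of measure}
For a round $t$ in a root interval and $i \geq 1$, let $r_{t,i}$ be the rate of the node of level $i$ whose interval contains $t$. Let $r_{t,0} = r_{v'}/K_{v'}$, where $v'$ is the leaf whose interval contains $t$. If $b_t$ has level $i$, then level $i$ \emph{scores} $r_{t,i}$ in round $t$. It scores an additional $1$ if a probe coordinate is observed and is nonzero. Scores are functions of the actions and signals. For $v$ of level $l$, define
\begin{align*}
U_v = \{\text{for every } i \geq l, \text{ the total score of level } i \text{ over } W_i \text{ is less than } 1\}\,.
\end{align*}
We claim that every event $U \subset U_v$ determined by the history up to the end of $I_v$ satisfies
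\begin{align}
\bbP(U) \leq e^d \sqrt{\bbP_{v,s}(U)}\,. \label{eq:com}
\end{align}
Up to that time, the two signal laws differ only when a coordinate of some level $i \geq l$ is observed during $W_i$. If it is a probe coordinate, then on $U_v$ the signal is zero, which has the same probability under both laws. If it is a monitor coordinate, then the likelihood ratio of the null to the alternative has conditional second moment
\begin{align*}
1 + \frac{r_{v_i}}{K_{v_i}^2 - 1} \leq \exp\left(\frac{2}{|I_{v_i}|}\right)
\end{align*}
under the alternative. Let $\Lambda$ be the product of these monitor ratios. Since $W_i \subset I_{v_i}$, we have $\E_{v,s}[\Lambda^2] \leq e^{2d}$. Also $\bbP(U) = \E_{v,s}[\Lambda \ind_U]$, and Cauchy--Schwarz gives \eqref{eq:com}.

Let $Z$ be the total score of level $l-1$ over $I_v$, and let $Z_s$ be the part due to the decision $(l-1,s)$. Under $\bbP_{v,s}$, each use of this decision in $I_v$ has expected score at most $2r_v/K_v$ and is penalised with probability $r_v/K_v$. By \eqref{eq:budget}, $\E_{v,s}[Z_s] \leq 8dD_v$. Markov's inequality gives
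\begin{align*}
\bbP_{v,s}\left(Z_s \geq 2^{-d-1} n_v\right) \leq 2^{d+4}d/c\,.
\end{align*}
There are at most $2^d$ choices of $s$. By \eqref{eq:com} and a union bound,
\begin{align}
\bbP(U_v \text{ and } Z \geq n_v/2) \leq \eta\,. \label{eq:large}
\end{align}

\paragraph{Step 4: Induction over the levels}
Suppose that $v$ is a leaf. On $U_v$, each level $i \geq 1$ is used in fewer than $1/r_{v_i} \leq 1/r_v$ rounds of $I_v$. The other rounds use level $0$, so $Z \geq (K_v^2 - d)/K_v \geq n_v/2$. Hence $\bbP(U_v) \leq \eta$.

Suppose now that $v$ has level $l \geq 2$. If $U_v$ holds and $U_{v'}$ fails for a child $v'$, then level $l-1$ scores at least $1$ over $I_{v'}$. So if $U_v$ holds and $Z < n_v/2$, then $U_{v'}$ holds for more than half of the $n_v$ children. By \eqref{eq:large} and Markov's inequality,
\begin{align*}
\bbP(U_v) \leq \eta + 2\max_{v'} \bbP(U_{v'})\,.
\end{align*}
It follows that every root has $\bbP(U_v) \leq (2^d - 1)\eta \leq 1/2$. When $U_v$ fails for a root $v$, the learner uses decision $(d)$ during $I_v$. In the null environment this decision is penalised with probability one. There are $J$ roots, so \eqref{eq:decomp} shows that the realised regret in the null environment is at least $J/2$.
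\end{proof}

\section{Consequences for the information ratio}

\paragraph{No one-round formula}
Call a real function \emph{definable} if its graph is described by a first-order formula over $(\R,+,\times,<,\exp)$, with real constants allowed. Definable functions are closed under arithmetic, $\exp$, $\log$, and suprema and infima over definable subsets of a fixed Euclidean space.

For a fixed finite game, this includes the information-ratio bound of \citet{Lat22} as a function of $n$, even after optimising its parameters. It also includes the versions based on Shannon or Tsallis entropy with priors of bounded support, and the Hellinger decision-estimation coefficients at any definable scale.

\begin{fact}[\citealp{Wil96,DM94}]\label{fact:omin}
A definable function $F : (t_0,\infty) \to \R$ is eventually constant, or eventually continuous and strictly monotone. Moreover, there is a $j$ such that $F(t) \leq \exp^{(j)}(t)$ for all sufficiently large $t$.
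\end{fact}

\begin{corollary}\label{cor:formula}
Consider $\cG_d$ with $d \geq 2$. For every definable $F : (0,\infty) \to [0,\infty)$, the ratio $F(n)/\Reg_n^\star$ tends to $0$ or to $\infty$. The same holds for $\underline\Reg_n^\star$.
\end{corollary}

\begin{proof}
If $F$ is eventually bounded, then the ratio tends to $0$ because $f_d(n) \to \infty$. Otherwise $F$ eventually increases continuously to infinity. Its inverse is definable, so Fact~\ref{fact:omin} gives a $j$ with $F(n) \geq \log^{(j)}(n)$ for large $n$. But $f_d(n) = O(\log^* n) = o(\log^{(j)}(n))$.
\end{proof}

\paragraph{Mutual information}
\citet{Lat22} asked whether \eqref{eq:lat} survives when the logarithmic barrier is replaced by the negentropy. The information gain is then the mutual information $\I_{\mathrm{ent}}(\pi)$, which is $\I_\Phi(\pi)$ for the Shannon entropy $\Phi$. The number $\lambda_\star$ becomes
\begin{align*}
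\lambda_{\mathrm{ent}} = \inf\left\{\lambda > 1 : \sup_{(q,y)} \inf_\pi \frac{\left(\sum_\alpha q_\alpha \Delta(\pi,y_\alpha)\right)^\lambda}{\I_{\mathrm{ent}}(\pi)} < \infty\right\}\,,
\end{align*}
with the convention $0/0 = 0$.

\begin{proposition}
In $\cG_1$ we have $1 - 1/\lambda_{\mathrm{ent}} \geq 1/3$, although $\Reg_n^\star = \Theta(\log\log n)$.
\end{proposition}

\begin{proof}
The game has four pieces, so priors with three atoms are allowed. Let $0 < \epsilon \leq 1/5$. Put weight $1 - 2\epsilon$ on the law of $(1,1,\xi,-\xi)$. For each sign $s$, put weight $\epsilon$ on the law that draws $(-1,-1,-s,-s)$ with probability $\epsilon$ and $(-1,-1,\xi,-\xi)$ otherwise. These laws are tight, so $\Delta$ is at least the probability of a penalty. If $\pi$ probes with probability $\rho$, then
\begin{align*}
\sum_\alpha q_\alpha \Delta(\pi,y_\alpha) \geq \rho(1 - 2\epsilon) + (1 - \rho)\epsilon^2 \geq (\rho + \epsilon^2)/2\,.
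\end{align*}
The mutual information from a probe is at most the entropy of its signal, which is at most $2\epsilon\log(e/\epsilon)$. A monitor has a uniform signal under the first law and under the mixture. Under each of the other two laws, its relative entropy to the uniform law is at most $\epsilon^2$. So a monitor gives at most $2\epsilon^3$. Hence $\I_{\mathrm{ent}}(\pi) \leq 2\epsilon\log(e/\epsilon)(\rho + \epsilon^2)$, and the ratio is at least $2^{-\lambda-1}\epsilon^{2\lambda-3}/\log(e/\epsilon)$ for every $\pi$. For $1 < \lambda < 3/2$ this is unbounded as $\epsilon \to 0$.
\end{proof}

\paragraph{Stationary adversaries}
In $\cG_1$ the ratio $\Reg_n^\star/(1 + \Stat_n)$ has order $\log\log n$. The following bound, proved in Appendix~\ref{app:loglog}, shows that this example is extremal.

\begin{proposition}\label{prop:loglog}
Every finite game with losses in $[0,1]$ and $m$ pieces satisfies $\Reg_n^\star \leq 1 + 245\, m f_1(n) \Stat_n$ for all $n \geq 4$.
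\end{proposition}

\section{Discussion}

\paragraph{Positive exponents}
Our examples all have exponent zero. We do not know whether $\Reg_n^\star/\Stat_n$ can be unbounded in a finite game whose regret grows polynomially. Corollary~\ref{cor:formula} also leaves open the possibility of a constant-factor formula for those games.

\paragraph{Other questions}
Does every finite game with unbounded regret satisfy $\Reg_n^\star = \Omega(f_d(n))$ for some $d$? If so, the games $\cG_d$ would show exactly how slowly the regret can grow. A related question is whether bounded regret is decidable for games with rational losses. Theorem~\ref{thm:main} shows that it is not enough to decide this for stationary adversaries. Finally, our adversarial upper bound passes through the minimax theorem, and it would be interesting to find a simple explicit learner for $\cG_d$.

\appendix

\section{Technical lemmas}\label{app:tech}

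\begin{proof}[Proof (\textsc{lemma~\ref{lem:tight}})]
The case $r = 0$ is trivial. Otherwise, conditioning on $w \neq 0$ divides all the quantities by $r$, so assume that $r = 1$. Let $N(w) \in \{0,1,2\}^2$ count the entries equal to $1$ among the probe coordinates and among the monitor coordinates. Its mean is $(2P^+, 1+u)$. Consider the convex functions
\begin{align*}
(i-1)_+\,, \qquad (1 - j - i)_+\,, \qquad (j - 1 - i)_+
\end{align*}
of $(i,j) \in [0,2]^2$. At $N(w)$ they equal the indicators of $B$, $E^{1}$ and $E^{-1}$. At the mean they equal $\beta$, $\gamma^{1}$ and $\gamma^{-1}$. Jensen's inequality gives the three bounds.

Cut $[0,2]^2$ into four unit squares and cut each square along a diagonal. In the two squares with $i \leq 1$, use the diagonal through $(0,1)$. All three functions are affine on each triangle. Let $N'$ have the same mean as $N$ and be supported on the vertices of one triangle. Any law whose counts are distributed as $N'$ is tight.

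It remains to match the marginals $p_e = x(w_e = 1)$. The first coordinate $N'_1$ is supported on $\{0,1\}$ or on $\{1,2\}$, and it determines $(w_1,w_2)$ unless it equals $1$. In the first case, $N'_1 = 1$ has probability $p_1 + p_2$, and we put the single $+1$ in position $e \in \{1,2\}$ with probability proportional to $p_e$. In the second case, it has probability $(1-p_1) + (1-p_2)$, and we put the single $-1$ in position $e$ with probability proportional to $1 - p_e$. The monitor coordinates are handled in the same way.
\end{proof}

\begin{proof}[Proof (\textsc{lemma~\ref{lem:bayes}})]
We first describe learners in sequence form. For a history $h = (a_1,\sigma_1,\ldots,a_{t-1},\sigma_{t-1})$, let $\rho(h,a)$ be the product of the probabilities the learner assigns to $a_1,\ldots,a_{t-1},a$ along $h$. The possible vectors $\rho$ form a compact polytope. Extend $\V$ to be positively homogeneous in its first argument. Then
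\begin{align*}
\Reg_n = \sum_{t=1}^n \sum_{h} \left(\prod_{t' < t} \cS(a_{t'},x_{t'})(\sigma_{t'})\right) \V(\rho(h,\cdot),x_t) - n\V_\star(\bar x)\,,
\end{align*}
where the inner sum is over histories of length $t-1$. This is convex and continuous in $\rho$. Its average over a finitely supported law on $\cK^n$ is linear in that law. The minimax theorem of \citet{Fan53} allows the minimum and supremum to be exchanged under these conditions. So it suffices to bound the expected regret when $(x_t)_{t=1}^n$ is drawn from a known finitely supported law.

Let $M \in [m]$ be a function of the sequence with $\V_\star(\bar x) = \V^M(\bar x)$. Let $\E_t$ denote expectation given the history before round $t$, and let $q_t$ be the corresponding law of $M$. Let $y_{t\alpha} = \E_t[x_t \mid M = \alpha]$, defined arbitrarily if $q_{t\alpha} = 0$. The learner plays the $\pi_t$ that the hypothesis provides for the prior $(q_t,y_t)$. Given the history, $a_t = a$ and $M = \alpha$, the signal has law $\cS(a,y_{t\alpha})$. So $\I_\Phi(\pi_t) = \Phi(q_t) - \E_t[\Phi(q_{t+1})]$. Since $\V(\pi_t,\cdot)$ is concave and $\V^\alpha \geq \V_\star$ is linear,
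\begin{align*}
\E_t\left[\V(\pi_t,x_t) - \V^M(x_t)\right] \leq \sum_\alpha q_{t\alpha} \Delta(\pi_t,y_{t\alpha}) \leq \epsilon + \Phi(q_t) - \E_t[\Phi(q_{t+1})]\,.
\end{align*}
Taking expectations and summing over $t$ proves the lemma.
\end{proof}

\section{Proof of Proposition~\ref{prop:loglog}}\label{app:loglog}

We extract the hypothesis of Lemma~\ref{lem:bayes} from a learner for stationary adversaries. The idea of stopping this learner once it has gathered a constant amount of information comes from the lower bound of \citet{Lat22}. Fix $S > \Stat_n$ and a learner whose regret is at most $S$ against every stationary adversary.

\paragraph{Step 1: The potential}
Let
\begin{align*}
\Phi(q) = \sum_{j=1}^{f_1(n)} \sum_{\alpha=1}^m (mq_\alpha)^{2^{-j}}\,,
\end{align*}
which lies in $[0, mf_1(n)]$ by Jensen's inequality. Fix a prior and let $\cA = \{\alpha : mq_\alpha \geq 1/n\}$. For $\alpha \in \cA$, let $\theta_\alpha = 2^{-j}$, where $j \geq 1$ is the largest integer with $2^{2^j} \leq \max(4, 1/(mq_\alpha))$. Then $j \leq f_1(n)$ and
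\begin{align*}
\sum_{\alpha \in \cA} q_\alpha 2^{1/\theta_\alpha} \leq 5\,, \qquad (mq_\alpha)^{\theta_\alpha} \geq 1/4\,.
\end{align*}
Define
\begin{align*}
D_\alpha(\pi) = 1 - \sum_{a,\sigma} \pi(a)\, \cS(a,\bar y)(\sigma)^{1-\theta_\alpha}\, \cS(a,y_\alpha)(\sigma)^{\theta_\alpha} \geq 0\,,
\end{align*}
and let $D = \sum_{\alpha \in \cA} D_\alpha$. The term of $\Phi$ with index $\alpha$ and exponent $\theta_\alpha$ has information gain $(mq_\alpha)^{\theta_\alpha} D_\alpha(\pi)$. All terms are concave, so $D(\pi) \leq 4\I_\Phi(\pi)$.

\paragraph{Step 2: Stopping}
Run the learner against the stationary adversary $\bar y$. Let $L_{t\alpha}$ be the likelihood ratio of $y_\alpha$ to $\bar y$ after $t$ rounds, which is a martingale because $q_\alpha > 0$. Let $Y_{t\alpha} = L_{t\alpha}^{\theta_\alpha}$. Let $\tau$ be the first $t$ with $|Y_{t\alpha} - 1| \geq 1/2$ for some $\alpha \in \cA$, or $n$ if there is none. For $t \leq \tau$ we have $L_{t-1,\alpha} \geq 2^{-1/\theta_\alpha}$. The regret guarantee against each $y_\alpha$ therefore gives
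\begin{align}
\E\left[\sum_{t \leq \tau} \sum_{\alpha \in \cA} q_\alpha \Delta(\pi_t,y_\alpha)\right] \leq S\sum_{\alpha \in \cA} q_\alpha 2^{1/\theta_\alpha} \leq 5S\,. \label{eq:stop1}
\end{align}
The conditional mean of $Y_{t\alpha}$ given the past is $Y_{t-1,\alpha}(1 - D_\alpha(\pi_t))$. Also $\E[Y_{\tau\alpha}^2] \leq 1$, because $2\theta_\alpha \leq 1$. Hence
\begin{align*}
\E\left[(Y_{\tau\alpha} - 1)^2\right] \leq 2\left(1 - \E[Y_{\tau\alpha}]\right) = 2\,\E\left[\sum_{t \leq \tau} Y_{t-1,\alpha} D_\alpha(\pi_t)\right] \leq 3\,\E\left[\sum_{t \leq \tau} D_\alpha(\pi_t)\right]\,.
\end{align*}
By Markov's inequality,
\begin{align}
1 \leq \bbP(\tau = n) + \sum_{\alpha \in \cA} \bbP\left(|Y_{\tau\alpha} - 1| \geq 1/2\right) \leq \E\left[\sum_{t \leq \tau} \left(\frac1n + 12 D(\pi_t)\right)\right]\,. \label{eq:stop2}
\end{align}

\paragraph{Step 3: Conclusion}
Comparing \eqref{eq:stop1} and \eqref{eq:stop2} shows that some $\pi$ satisfies $\sum_{\alpha \in \cA} q_\alpha \Delta(\pi,y_\alpha) \leq 5S(1/n + 12D(\pi))$. The indices outside $\cA$ have total weight at most $1/n$, and $\Delta \leq 1$. So
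\begin{align*}
\sum_\alpha q_\alpha \Delta(\pi,y_\alpha) \leq \frac{1 + 5S}{n} + 240\, S\, \I_\Phi(\pi)\,.
\end{align*}
Lemma~\ref{lem:bayes} gives $\Reg_n^\star \leq 1 + 5S + 240\, S m f_1(n)$. Letting $S$ decrease to $\Stat_n$ completes the proof. \qed

\end{document}
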